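# The Sensor Horizon: Sharp Limits on Forecasting a Withheld Sensor Budget

Claude

*Autonomous unpublished manuscript*

**Scope.** The RELAY supplement [1] computes what one *known* additional sensor contributes in a linear-Gaussian model (its Section H). For *unobserved* sensors, it fits a saturating curve to 4–32 channels and evaluates the curve at 64 (its Section Q.2). This paper determines how accurate any forecast can be in the linear-Gaussian model. From $n$ sensors drawn at random out of $m$, the minimax error in forecasting the full array's Bayes risk is, up to absolute factors,

$$\exp\Big(-\Theta\Big(\sqrt{\frac{n\log r}{\kappa m}}\Big)\Big).$$

Here $\kappa$ bounds each sensor's signal-to-noise ratio, and $1/r$ bounds the variance of the risk across random montages. Nothing is assumed about the dimension, the correlations between sensors, or the shape of the scaling curve. All results are mathematical; no recordings are analyzed.

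**Reading map.** Section A states the problem and the theorem. Sections B–C construct the forecast and prove the upper bound. Section D proves the matching lower bound. Section E treats scalar sensors and records the limits of the result.

## A. Formal Setup and the Object Being Forecast

### A.1. The measurement model

Let $z\sim\mathcal N(0,I_d)$. Sensor $i\in\{1,\dots,m\}$ records $y_i=A_iz+\epsilon_i$, where the noise vectors are standard Gaussian and independent of each other and of $z$. A matrix $A_i$ may have any number of rows, so a sensor can be an electrode with its entire time course. Noise shared between sensors can be included in $z$. The task is to estimate $c^\top z$.

**Assumption 1 (Bounded sensor strength).** $\|c\|_2\le1$ and $\|A_i\|_{\rm op}^2\le\kappa$ for every $i$, where $\kappa\ge1$.

Put $B_i=A_i^\top A_i$ and $M=\sum_iB_i$. For $x\in[0,1]^m$, define

$$F(x)=c^\top\Big(I+\sum_ix_iB_i\Big)^{-1}c\in[0,1].\tag{1}$$

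This is the Bayes squared-error risk when sensor $i$ has noise variance $1/x_i$, with $x_i=0$ removing it. The forecasting target is $F(\mathbf 1)$.

A vector task $\Theta^{1/2}z$, with $\Theta\succeq0$ and $\operatorname{tr}\Theta\le1$, is a special case. Replace $c$ by $\operatorname{vec}\Theta^{1/2}$ and $A_i$ by $I\otimes A_i$.

### A.2. Montage variance and the available data

One indispensable sensor, if missed, defeats every forecast. The second assumption measures how far the array is from that situation.

**Assumption 2 (Montage variance).** $\operatorname{Var}F(x)\le1/r$ whenever $x_1,\dots,x_m$ are independent and identically distributed in $[0,1/\kappa]$.

**Lemma 1 (Distributed tasks have small montage variance).** *If each sensor has at most $b$ rows, the montage variance of the vector task $\Theta^{1/2}z$ is at most $b\|\Theta\|_{\rm op}/2$.*

*Proof.* Write $R=(I+\sum_ix_iB_i)^{-1}$ and $W_i=\sqrt{x_i}A_i$. Since $\|W_i\|_{\rm op}\le1$, we have $W_iRW_i^\top\preceq I/2$. By the Woodbury identity, removing sensor $i$ raises the risk by an amount $\Delta_i$ with

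$$0\le\Delta_i\le2\operatorname{tr}(W_iR\Theta RW_i^\top).$$

Thus $\Delta_i\le b\|\Theta\|_{\rm op}$, because $R^2\preceq R$. Also $\sum_i\Delta_i\le2\operatorname{tr}[\Theta(R-R^2)]\le1/2$. The Efron–Stein inequality bounds the variance by $\mathbb E\sum_i\Delta_i^2$. $\square$

The forecaster knows $m,r,\kappa$ and receives a uniformly random set $S$ of $n$ sensors. In the lower bounds it may see $c$ and the matrices $A_i$, $i\in S$.

The forecast constructed below needs less. Let $G=\operatorname{Cov}(y)-I$, $h=\operatorname{Cov}(y,c^\top z)$, and $X=\operatorname{diag}(\sqrt{x_i}I)$. Then

$$F(x)=\|c\|_2^2-h^\top X(I+XGX)^{-1}Xh.\tag{2}$$

For $x$ supported on $S$, this uses only the joint covariance of the task and the observed channels.

Let $\mathcal E(n,m,r,\kappa)$ be the minimax value of $\mathbb E|\widehat F-F(\mathbf 1)|$. The infimum is over randomized forecasts. The supremum is over all arrays, in all finite dimensions, that satisfy Assumptions 1–2. The letter $C$ denotes absolute constants that may change between occurrences.

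### A.3. The sensor horizon

**Theorem 2 (Minimax forecasting error).** *Let $n,m,r$ be positive integers with $m\ge2n$ and $r\le\sqrt m$, and let $\kappa\ge1$. With*

$$\xi=\frac{n\log r}{\kappa m},$$

*we have*

$$C^{-1}e^{-C\sqrt\xi}\ \le\ \mathcal E(n,m,r,\kappa)\ \le\ Ce^{-\sqrt\xi/C}.\tag{3}$$

*The upper bound is attained by an explicit linear combination of $O(\log^3r)$ risks of reweighted observed montages.*

Three consequences follow.

1. Uniformly consistent forecasting is possible exactly when $m=o(n\log r/\kappa)$.
2. Allowing stronger sensors shortens the horizon proportionally. Once $\kappa$ is of order $\log r$, even a doubling cannot be forecast consistently.
3. At $\kappa=1$ and $m=2n$, the error is $e^{-\Theta(\sqrt{\log r})}$, which decays more slowly than every power of $r$.

### A.4. What earlier extrapolation results cover

When each sensor measures a single coordinate of $z$, coordinates behave like species. Logarithmic gains for unseen-species problems are classical [2–4]. For counting the distinct elements of an urn of size $m$, Wu and Yang [5] obtain normalized error $\exp(-\Theta(n\log m/m))$ when $m/\log m\le n\le m$. Theorem 2 shows that a logarithmic horizon survives arbitrary interactions between sensors, whereas that error exponent does not.

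Kong and Valiant [6, 7] estimate spectra and explained variance from few samples under distributional conditions on the design. Free and deformed decompression [8, 9] extrapolate spectra from submatrices using random-matrix models. The recent preprint [10] quantifies the instability of extrapolating a population ridge curve in its penalty. In neuroscience, information curves are extrapolated through parametric scaling models [11]. To our knowledge, no minimax forecasting rate was previously known for the task risk of an arbitrary array.

The upper bound follows the familiar plan of controlling large eigenvalues with a pilot sample [12] and estimating moments of what remains [13]. Matrix concentration would charge this plan a logarithm of the dimension. Section B removes that charge by working with low-degree functions of the random montage. Section D credits the ingredients of the lower bound.

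## B. Low-Degree Control of a Random Montage

### B.1. A pilot, a probe, and an orthogonal decomposition

Fix an integer $k\ge1$ and set

$$p=\frac n{4m},\qquad K=50k,\qquad w=\frac1{\kappa K},\qquad\Lambda=\frac3{pw}.\tag{4}$$

For each sensor, independently draw $\chi_i\sim\operatorname{Bernoulli}(p)$ and $U_i$ uniform on $\{1/N_0,2/N_0,\dots,1\}$, where $N_0=4m\,k!$. The probe rate $q$ always lies on the grid $\{0,1/N_0,\dots,1\}$. Define

$$x_i(q,t)=(1-t)w\chi_i+t\,1\{U_i\le q\}.\tag{5}$$

Thus $x(1,1)=\mathbf 1$, while for $q\le p$ the expected number of sensors used is at most $n/2$. Write

$$M^\chi=\sum_i\chi_iB_i,\qquad M_q=\sum_i1\{U_i\le q\}B_i,$$

$$T_0=I+wM^\chi,\qquad H_q=M_q-wM^\chi.$$

The matrix inverted in $F(x(q,t))$ is $T_0+tH_q$.

Regard random matrices as operators on random vectors, with $\langle u,v\rangle=\mathbb E\,u^\top v$. These spaces are finite-dimensional. Let $E_i$ average out $(\chi_i,U_i)$, and put $D_i=I-E_i$. These are commuting orthogonal projections.

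The Hoeffding decomposition is $u=\sum_hu_h$, where $\sum_iD_iu_h=hu_h$. Let $V_K$ consist of the random vectors with $u_h=0$ for all $h>K$.

### B.2. The pilot controls the whole array

**Lemma 3 (Dimension-free comparison).** *For $u\in V_K$ and $q\le p$,*

$$\langle u,Mu\rangle\le\Lambda\langle u,T_0u\rangle,\qquad\langle u,M_qu\rangle\le\frac8w\langle u,T_0u\rangle.\tag{6}$$

*Proof.* Put $v_i=A_iu$. The degree restriction gives

$$\sum_i\|D_iv_i\|^2\le\kappa K\|u\|^2=\|u\|^2/w.$$

Since $E_iv_i$ is independent of $\chi_i$,

$$\sqrt p\,\|E_iv_i\|=\|\chi_iE_iv_i\|\le\|\chi_iv_i\|+\|D_iv_i\|.$$

Hence $p\|v_i\|^2\le2\|\chi_iv_i\|^2+3\|D_iv_i\|^2$. Summing over $i$ gives $p\langle u,Mu\rangle\le(3/w)\langle u,T_0u\rangle$, which is the first inequality.

Similarly, $\|1\{U_i\le q\}v_i\|\le\sqrt q\,\|v_i\|+\|D_iv_i\|$. Therefore $\langle u,M_qu\rangle\le2p\langle u,Mu\rangle+2\|u\|^2/w$, and the first inequality implies the second. $\square$

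The pilot may miss many strongly measured directions. The lemma holds because a low-degree vector cannot concentrate on those omissions.

### B.3. Why truncating the degree costs little

Write $[T]$ for the compression of an operator $T$ to $V_K$.

**Lemma 4 (Exponentially accurate truncation).** *Let $T=I+\sum_ix_iB_i$, where $x_i\in[0,2w]$ depends only on $(\chi_i,U_i)$. Then*

$$0\le\langle c,T^{-1}c\rangle-\langle c,[T]^{-1}c\rangle\le5\cdot2^{-K}.\tag{7}$$

*Proof.* Let $u=T^{-1}c$ and $u_{>h}=\sum_{j>h}u_j$. Maximizing $2\langle c,v\rangle-\langle v,Tv\rangle$ over $V_K$ shows that the difference in Eq. (7) equals

$$\min_{v\in V_K}\langle u-v,T(u-v)\rangle.$$

It therefore suffices to bound $\langle u_{>K},Tu_{>K}\rangle$.

Put $W_i=\sqrt{x_i}A_i$, so that $\|W_i\|_{\rm op}^2\le2/K$. Let $\Pi_{ij}$ project onto degree $j$ in the variables of all sensors other than $i$. It commutes with multiplication by $W_i$, and

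$$\Pi_{ij}u=E_iu_j+D_iu_{j+1}.$$

Consequently, $\Pi_{ij}u_{>h}$ is zero for $j<h$, equals $D_iu_{h+1}$ for $j=h$, and equals $\Pi_{ij}u$ for $j>h$. Define

$$\Gamma_j=\sum_i\|W_i\Pi_{ij}u\|^2,\qquad R_h=\|u_{>h}\|^2+\sum_{j\ge h}\Gamma_j.$$

We have $R_0\le\langle u,Tu\rangle\le1$ and

$$\sum_i\|W_iD_iu_{h+1}\|^2\le\frac{2(h+1)}K\|u_{h+1}\|^2.\tag{8}$$

Because $Tu=c$ is constant, $\langle u_{>h},Tu\rangle=0$. Expanding this identity gives

$$\|u_{>h}\|^2+\sum_{j>h}\Gamma_j=-\sum_i\langle W_iD_iu_{h+1},W_i\Pi_{ih}u\rangle.$$

The left side is at least $R_{h+1}$. For $h<K$, Cauchy–Schwarz and Eq. (8) bound the right side by

$$\sqrt2\,\|u_{h+1}\|\sqrt{\Gamma_h}\le\|u_{h+1}\|^2+\Gamma_h=R_h-R_{h+1}.$$

Thus $R_{h+1}\le R_h/2$, and $R_K\le2^{-K}$. Using Eq. (8) once more,

$$\langle u_{>K},Tu_{>K}\rangle\le\Big(1+\frac{2(K+1)}K\Big)R_K\le5\cdot2^{-K}.\qquad\square$$

The iteration adapts Widman's hole-filling device [14], with Hoeffding degree in place of distance. It needs no bound on $\|M\|_{\rm op}$.

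### B.4. Moments that are polynomial in the budget

**Proposition 5 (Spectral representation).** *There are positive measures $\nu_q$, each of mass at most one, with the following properties.*

*(a) For $q\le p$, the measure $\nu_q$ is supported on $[-1,8/w]$. For $0\le t\le w$,*

$$\Big|\mathbb EF(x(q,t))-\int\frac{d\nu_q(\lambda)}{1+t\lambda}\Big|\le5\cdot2^{-K}.$$

*(b) The measure $\nu_1$ is supported on $[0,\Lambda]$, and $F(\mathbf 1)=\int(1+\lambda)^{-1}d\nu_1(\lambda)$.*

*(c) On the grid, $q\mapsto\int\lambda^jd\nu_q(\lambda)$ agrees with a polynomial of degree at most $j$.*

*Proof.* Let $\nu_q$ be the spectral measure of $[T_0]^{-1/2}[H_q][T_0]^{-1/2}$ at the vector $[T_0]^{-1/2}c$. Its mass is at most one, and

$$\int\frac{d\nu_q(\lambda)}{1+t\lambda}=\langle c,[T_0+tH_q]^{-1}c\rangle.$$

The support statements follow from Lemma 3, $-T_0\preceq H_q\preceq M_q$, and $H_1\succeq0$. Lemma 4 completes (a). For (b), the matrix $T_0+H_1=I+M$ is deterministic. Hence $(I+M)^{-1}c\in V_K$, and truncation causes no error.

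For (c), the moment equals $\langle c,[T_0]^{-1}([H_q][T_0]^{-1})^jc\rangle$. Write

$$H_q=-wM^\chi+\sum_{s=1}^{qN_0}M^{(s)},\qquad M^{(s)}=\sum_i1\{U_i=s/N_0\}B_i,$$

and expand the product.

Consider a permutation of the $N_0$ values of $U$, applied at every sensor simultaneously. It preserves the probability law, the degree, constants, and $M^\chi$, and it permutes the $M^{(s)}$. The value of a term therefore depends only on its pattern: which positions contain $M^\chi$, and which other positions share an index $s$.

A pattern with $h\le j$ distinct indices occurs $qN_0(qN_0-1)\cdots(qN_0-h+1)$ times. This is a polynomial of degree $h$ in $q$. $\square$

## C. A Universal Extrapolation Formula

### C.1. Three interpolation steps

Let $\ell_0,\dots,\ell_D$ be the Lagrange basis for the nodes $0,h/D,\dots,h$. If $\zeta\in\mathbb C$ is within distance $\varrho$ of every node, then

$$\sum_a|\ell_a(\zeta)|\le\Big(\frac{\varrho D}h\Big)^D\sum_a\frac1{a!(D-a)!}\le\Big(\frac{2e\varrho}h\Big)^D.\tag{9}$$

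**From moments to the full risk.** With $\mathsf T_k$ the Chebyshev polynomial, define

$$P(\lambda)=\frac1{1+\lambda}\Big(1-\frac{\mathsf T_k(1-2\lambda/\Lambda)}{\mathsf T_k(1+2/\Lambda)}\Big)=\sum_{j<k}\gamma_j(\lambda/\Lambda)^j.$$

Here $\mathsf T_k(1+2/\Lambda)=\cosh(2k\operatorname{arsinh}\Lambda^{-1/2})\ge e^{k/\sqrt\Lambda}/2$. Also $|P|\le2$ on $[0,\Lambda]$. Applying Eq. (9) on the unit circle and then Cauchy's estimate bounds the coefficients:

$$\sup_{[0,\Lambda]}\Big|P(\lambda)-\frac1{1+\lambda}\Big|\le2e^{-k/\sqrt\Lambda},\qquad|\gamma_j|\le2\cdot11^k.\tag{10}$$

**From small budgets to the full budget.** For $1\le j<k$, take nodes $q_{jb}=bp/j$, $0\le b\le j$. Let $\beta_{jb}$ be their Lagrange basis evaluated at $1$. Set $q_{00}=0$ and $\beta_{00}=1$. By Eq. (9),

$$\sum_b|\beta_{jb}|\le(2e/p)^j.\tag{11}$$

**From observable risks to moments.** Put $D=11k$ and $\zeta_a=a/(5D)$, $0\le a\le D$. Let $\alpha_{ja}$ be $(-1)^j$ times the coefficient of $\zeta^j$ in the corresponding $\ell_a$. For $y\in[-1,1]$,

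$$\frac1{1+\zeta y}-\sum_a\frac{\ell_a(\zeta)}{1+\zeta_ay}=\frac1{1+\zeta y}\prod_{a=0}^D\frac{y(\zeta_a-\zeta)}{1+\zeta_ay}.$$

To check this for $y\ne0$, multiply by $1+\zeta y$ and compare the two polynomials at the nodes and at $-1/y$. On $|\zeta|=1/5$, the right side has modulus at most $2^{-D}$. Cauchy's formula and Eq. (9) give

$$\Big|y^j-\sum_a\frac{\alpha_{ja}}{1+\zeta_ay}\Big|\le5^j2^{-D},\qquad\sum_a|\alpha_{ja}|\le5^j(4e)^D.\tag{12}$$

### C.2. The formula and its bias

Define

$$\omega_{jba}=\gamma_j(8p/3)^j\beta_{jb}\alpha_{ja},\qquad\widehat F_k=\sum_{j,b,a}\omega_{jba}\,F\big(x(q_{jb},w\zeta_a/8)\big).\tag{13}$$

The weights do not depend on the array.

**Theorem 6 (Extrapolation for every array).** *Under Assumption 1 alone,*

$$|\mathbb E\widehat F_k-F(\mathbf 1)|\le6\exp\Big(-\sqrt{\frac{kp}{150\kappa}}\Big),\qquad\sum_{j,b,a}|\omega_{jba}|\le2^{48k}.\tag{14}$$

*Proof.* Equations (10)–(11) imply

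$$\sum_{j,b}|\gamma_j|(8p/3)^j|\beta_{jb}|5^j\le2\cdot11^k\sum_{j<k}75^j\le2^{10k}.\tag{15}$$

Since $(4e)^{11}<2^{38}$, the bound on the weights follows from Eq. (12).

Let $\mu_j(q)=\int(w\lambda/8)^jd\nu_q(\lambda)$. Proposition 5(c) gives the exact identity

$$\int P\,d\nu_1=\sum_j\gamma_j(8p/3)^j\mu_j(1)=\sum_{j,b}\gamma_j(8p/3)^j\beta_{jb}\,\mu_j(q_{jb}).$$

The left side is within $2e^{-k/\sqrt\Lambda}$ of $F(\mathbf 1)$, by Proposition 5(b).

On the right side, apply Eq. (12) with $y=w\lambda/8\in[-1,1]$. By Eq. (15), this costs at most $2^{10k-D}=2^{-k}$. Then use Proposition 5(a) to replace each resulting integral by an expected risk. This costs at most $5\cdot2^{48k-K}=5\cdot4^{-k}$ and produces $\mathbb E\widehat F_k$.

Finally, $k/\sqrt\Lambda=\sqrt{kp/(150\kappa)}\le k\log2$. Adding the three errors proves the claim. $\square$

### C.3. The upper bound in Theorem 2

Take $k=\lfloor(\log_2r)/100\rfloor$. If $k=0$, then $\xi$ is bounded and the zero forecast suffices.

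Otherwise, every montage in Eq. (13) has independent, identically distributed weights in $[0,2w]\subset[0,1/\kappa]$. Assumption 2 and the triangle inequality in $L^2$ give

$$\operatorname{sd}(\widehat F_k)\le2^{48k}r^{-1/2}\le4^{-k}.$$

It remains to evaluate $\widehat F_k$ from $S$. Draw the pairs $(\chi_i,U_i)$, and call $i$ active if $\chi_i=1$ or $U_i\le p$. The number of active indices is binomial with mean at most $n/2$, so it exceeds $n$ with probability at most $e^{-n/6}$. In that event, output zero.

Otherwise, relabel the pairs by a permutation chosen uniformly among those that send the active indices into $S$. Evaluate Eq. (13) using Eq. (2). Because $S$ is uniform, this permutation is uniform conditional on the draws. The output can therefore be coupled to equal $\widehat F_k$ outside the overflow event.

The expected error is at most

$$6\exp\Big(-\sqrt{\frac{kp}{150\kappa}}\Big)+4^{-k}+e^{-n/6}.$$

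Since $k\ge kp/\kappa\ge\xi/800$ and $n\ge\xi$, this proves the upper bound. $\square$

## D. Arrays That Conceal Their Risk

The construction combines three known ideas. Shamir's secret sharing [15] makes every small group of sensors uninformative. A network on subsets, modeled on Belovs's learning graphs [16], lets a complete group change the risk. An exponential generating function of the kind used in population recovery and species lower bounds [17, 18] cancels the evidence from groups that are observed often enough to reveal their secret.

### D.1. From blocks to arrays

A *block* is a finite multiset of sensors from a fixed finite dictionary satisfying Assumption 1, together with a fixed unit task vector $c_0$. Its *$\rho$-thinning* retains each sensor independently with probability $\rho$. Set $\rho=3n/(2m)\le3/4$.

**Lemma 7 (Assembly).** *Let $n\ge60$. Suppose that two laws on blocks satisfy the following conditions.*

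1. *Their sizes have a common mean $\bar N\le m/r$ and variances at most $v$, where $v\ge1$.*
2. *Their $\rho$-thinnings are within total variation $1/(100r)$.*
3. *Their mean Bayes risks differ by $\eta\ge104\sqrt{v/r}$.*

*Then $\mathcal E(n,m,r,\kappa)\ge\eta/10$.*

*Proof.* Under either law, place $r$ independent blocks on orthogonal latent spaces and take $c=r^{-1/2}(c_0,\dots,c_0)$. The risk is the average of the block risks. Add $\lceil m-r\bar N+10\sqrt{rv}\rceil$ zero sensors. By Chebyshev's inequality, the total size $m'$ lies in $[m,m+21\sqrt{rv}]$ with probability at least $0.99$.

If $m'\ge m$, keep a uniformly random ordered subset of $m$ sensors. Otherwise, use $m$ zero sensors. Every resulting array satisfies Assumption 2, because under independent weights its risk is an average of $r$ independent variables in $[0,1]$.

Deleting one sensor changes the risk by at most $1/r$. A second use of Chebyshev's inequality shows that, with probability at least $0.98$, $F(\mathbf 1)$ is within $26\sqrt{v/r}\le\eta/4$ of the mean block risk.

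When $m'\ge m$, the observed sensors are a uniform $n$-subset of the array of size $m'$. They can be generated by subsampling its $\rho$-thinning, unless that thinning has fewer than $n$ elements. This exception has probability at most $e^{-n/12}<0.01$.

Under either hypothesis, the data law is therefore within $0.02$ of the same randomized function of the thinning. The two thinning laws are within $0.01$, so the two data laws are within $0.05$.

Compare any forecast with the midpoint of the two mean risks. Under one hypothesis, it falls on the wrong side with probability at least $0.475$. Its error is then at least $\eta/4$ with probability greater than $0.4$. $\square$

### D.2. A block that responds to $L$ sensors jointly

Fix $L\ge2$ and a finite field $\mathbb F$ with $2L^2\le|\mathbb F|\le4L^2$. The dictionary has one sensor for each point of $\mathbb F^2$. Call a set of $L$ points *marked* if it lies on the graph of a monic polynomial of degree $L-1$. Define

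$$\delta_l=\sqrt{\frac2{\kappa\min(l+1,L-l)}}\quad(0\le l<L),\qquad\delta_{-1}=\delta_L=1,$$

$$a_l=\delta_{l-1}+\delta_l\quad(0\le l\le L).$$

There is one latent coordinate $z_J$ for each unmarked $J\subset\mathbb F^2$ with $|J|\le L$. For $|J|=l$, put

$$\phi_J=z_J\sqrt{\binom Ll\Big/a_l},$$

and put $\phi_J=0$ if $J$ is marked. Sensor $e\in\mathbb F^2$ has one row for each $J\not\ni e$ with $|J|=l<L$. That row measures

$$\frac{\phi_J-\phi_{J\cup\{e\}}}{\sqrt{\delta_l(L-l)\binom Ll}}.\tag{16}$$

The task is $z_\varnothing$.

**Lemma 8 (Square-root attenuation).** *These sensors satisfy Assumption 1. Every block of $L$ distinct unmarked points has the same risk, as does every marked block. The first risk exceeds the second by at least*

$$\exp\big(-4-36\sqrt{L/\kappa}\big).\tag{17}$$

*Proof.* The rows of one sensor have disjoint supports. Its squared operator norm is therefore its largest squared row norm, which is at most

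$$\max_l\Big[\frac1{\delta_la_l(L-l)}+\frac1{\delta_la_{l+1}(l+1)}\Big]\le\max_l\frac2{\delta_l^2\min(l+1,L-l)}=\kappa.$$

Let $T$ be the posterior precision for a block of $L$ distinct points. The risk is $1/\min\{z^\top Tz:z_\varnothing=1\}$. Only subsets of the block are connected to $\varnothing$. By symmetry and strict convexity, the minimizing $\phi_J$ depends only on $|J|$ among those subsets.

Level $l$ contains $\binom Ll$ subsets and has $(L-l)\binom Ll$ upward edges. The quadratic form therefore reduces to

$$\sum_{l=0}^La_l\phi_l^2+\sum_{l=0}^{L-1}\frac{(\phi_l-\phi_{l+1})^2}{\delta_l}.$$

Here $\phi_L$ is free for an unmarked block and zero for a marked one.

Put $\iota_l=(\phi_l-\phi_{l+1})/\delta_l$. Stationarity gives $\iota_{l-1}=a_l\phi_l+\iota_l$ for $0<l<L$. Use the same relation to define $\iota_{-1}$ and $\iota_L$. The terminal condition is $\iota_L=0$ in the unmarked case and $\phi_L=0$ in the marked case.

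Summation by parts shows that the minimum equals $\phi_0\iota_{-1}$. Since $a_0\phi_0^2=1$, the risk is $a_0\phi_0/\iota_{-1}$. Moreover,

$$\binom{\phi_0}{\iota_{-1}}=Q\binom{\phi_L}{\iota_L},\qquad Q=\begin{pmatrix}1&0\\a_0&1\end{pmatrix}\prod_{l=0}^{L-1}\left[\begin{pmatrix}1&\delta_l\\0&1\end{pmatrix}\begin{pmatrix}1&0\\a_{l+1}&1\end{pmatrix}\right].$$

Since $\det Q=1$, the two risks differ by

$$a_0\Big(\frac{Q_{11}}{Q_{21}}-\frac{Q_{12}}{Q_{22}}\Big)=\frac{a_0}{Q_{21}Q_{22}}.$$

We have $a_0\ge1$ and $\sum_{l=0}^{L-1}\delta_l\le6\sqrt{L/\kappa}$. Submultiplicativity of the maximum row sum bounds every entry of $Q$ by

$$\exp\Big(\sum_{l=0}^La_l+\sum_{l=0}^{L-1}\delta_l\Big)\le\exp\big(2+18\sqrt{L/\kappa}\big).$$

This proves Eq. (17). $\square$

The network uses all $L!$ orders of the sensors at once, and each sensor acts only on a matching. This is why the exponent grows like $\sqrt L$ rather than $L$.

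### D.3. Concealing the complete groups

A block of *type* $(N,\sigma)$, with $\sigma\in\{0,1\}$, is generated as follows. Choose a polynomial $f(X)=\sigma X^{L-1}+\cdots$ with independent uniform lower coefficients. Draw $N$ independent uniform elements $X_j\in\mathbb F$, and take the sensors $(X_j,f(X_j))$. The values at fewer than $L$ distinct arguments are uniform, whatever $\sigma$ is.

Let $g(N)\in[-1,1]$ be the mean risk of type $(N,0)$ minus that of type $(N,1)$. When $N=L$, the arguments are distinct with probability at least $1/2$. In that case the block is marked exactly when $\sigma=1$. Otherwise, its conditional law does not depend on $\sigma$. Hence

$$g(L)\ge\tfrac12\exp\big(-4-36\sqrt{L/\kappa}\big).\tag{18}$$

**Proposition 9 (Nearly identical thinnings).** *There is an absolute $L_0$ such that, for $L\ge L_0$, two laws on blocks exist with the following properties.*

1. *Their sizes have a common law, with $\mathbb E(N-L)^2\le C$.*
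2. *Their mean risks differ by at least $C^{-1}e^{-C\sqrt{L/\kappa}}$.*
3. *For $0<\rho\le3/4$, their $\rho$-thinnings are within total variation $2e^{-L/(96\rho)}$.*

*Proof.* For a parameter $\tau$, define

$$\psi(s)=\exp\Big(-\frac{\tau s}{1-s}\Big)=\sum_{j\ge0}\psi_js^j,\qquad\Delta_j=\psi_j\Big/\binom{L+j}L.\tag{19}$$

Then $\Delta_0=1$.

*Coefficient bounds.* Let $\tau$ be complex with $|\tau|\le L/12$, and let $1\le j\le L/12$. Apply Cauchy's estimate on the circle whose radius $\vartheta$ satisfies $\vartheta/(1-\vartheta)=12j/L$. It gives $|\psi_j|\le[e(1+L/(12j))]^j$. Since $\binom{L+j}L\ge(L/j)^j$,

$$|\Delta_j|\le(e/6)^j\le2^{-j}.\tag{20}$$

For real $\tau\in[0,L/24]$, use $\operatorname{Re}[s/(1-s)]\ge-1/2$ on the unit disc to obtain $|\psi_j|\le e^{L/48}$. We also have $\binom{L+j}L\ge(1+j/L)^L$ and $\log(13/12)-1/48>1/20$. Comparison with an integral gives, for $L\ge4$,

$$\sum_{j>L/12}j^2|\Delta_j|\le Ce^{-L/20}.\tag{21}$$

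*Choice of $\tau$.* The polynomial $\Phi(\tau)=\sum_{j\le L/12}\Delta_jg(L+j)$ is bounded by $2$ on $|\tau|\le L/12$, and $\Phi(0)=g(L)$.

We use the following form of the two-constants theorem [19]. If a holomorphic function is bounded by one on the unit disc and by $\varepsilon$ on $[1/4,1/2]$, then its modulus at zero is at most $\varepsilon^\theta$. Here $\theta>0$ is an absolute constant, the harmonic measure of that slit.

Some real $\tau\in[L/48,L/24]$ therefore satisfies $|\Phi(\tau)|\ge2(g(L)/2)^{1/\theta}$. Fix this $\tau$. Because $\kappa\ge1$, Eq. (18) shows that the tail in Eq. (21) is at most $|\Phi(\tau)|/2$ once $L\ge L_0$. Thus

$$\Big|\sum_j\Delta_jg(L+j)\Big|\ge C^{-1}e^{-C\sqrt{L/\kappa}}.\tag{22}$$

*The two laws.* Put $Z=\sum_j|\Delta_j|\in[1,C]$, and draw $N=L+j$ with probability $|\Delta_j|/Z$. Under hypothesis $H\in\{0,1\}$, use $\sigma=H$ if $\Delta_j>0$ and $\sigma=1-H$ otherwise. Equations (20)–(22) give properties 1 and 2.

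*Thinning.* Conditional on retaining $h$ sensors, a block of type $(N,\sigma)$ has type $(h,\sigma)$. For $h<L$, this law does not depend on $\sigma$. The total variation between the thinnings is therefore at most $\sum_{i\ge0}|d_i|$, where

$$d_i=\sum_{j\ge i}\Delta_j\binom{L+j}{L+i}\rho^{L+i}(1-\rho)^{j-i}=\frac{\rho^L}{\binom{L+i}L}\,[s^i]\,\psi(1-\rho+\rho s).$$

Here $[s^i]$ extracts a coefficient, and the second equality uses $\binom{L+j}{L+i}\binom{L+i}L=\binom{L+j}L\binom ji$. On the unit disc,

$$|\psi(1-\rho+\rho s)|=\exp\Big(\tau-\frac\tau\rho\operatorname{Re}\frac1{1-s}\Big)\le e^{\tau-\tau/(2\rho)}.\tag{23}$$

The same bound holds for each coefficient. Finally, $\rho^Le^\tau\le1$, $\tau\ge L/48$, and $\sum_i\binom{L+i}L^{-1}=L/(L-1)\le2$. This proves property 3. $\square$

### D.4. The lower bound in Theorem 2

First take $d=1$ and $c=r^{-1/4}$. Compare the zero array with an array having one sensor equal to $1$ and all others zero. Both satisfy the assumptions. Their risks differ by $r^{-1/2}/2$, and their data coincide with probability at least $1/2$. Hence

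$$\mathcal E\ge\frac1{8\sqrt r}.\tag{24}$$

We may therefore assume that $r$ exceeds any fixed absolute constant. We may also assume $n\ge60$: raising $n$ to $60$ cannot increase the minimax error, and it increases $n\log r/m$ by at most $60$.

Enlarge $L_0$ so that $2e^{-L_0/96}\le1/100$, and apply Proposition 9 with

$$L=L_0+\lceil96\rho\log r\rceil.$$

The thinnings are within total variation $1/(100r)$. For large $r$, the mean block size is at most $L+C\le r\le m/r$. Since $\sqrt{L/\kappa}\le C+12\sqrt\xi$, the risk gap is at least $C^{-1}e^{-C\sqrt\xi}$.

Because $\xi\le\log r$, this gap exceeds any fixed multiple of $r^{-1/2}$ for large $r$. Lemma 7 completes the proof of Theorem 2. $\square$

## E. Scalar Sensors and the Reach of the Theory

### E.1. The horizon is sharp for single-output sensors

The sensors in Section D have many outputs. At fixed $\kappa$, the horizon is unchanged when each has only one. The proof is the species argument of [17, 18], applied to the risk in Eq. (1).

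**Proposition 10 (Scalar sensors).** *Fix $\kappa\ge1$ and restrict every $A_i$ to one row. In the parameter range of Theorem 2, the minimax error tends to zero if and only if $n\log r/m\to\infty$.*

*Proof.* Sufficiency follows from Theorem 2. For necessity, suppose $n\log r/m\le b$. Equation (24) uses scalar sensors. As in Section D.4, after enlarging $b$ we may therefore assume that $n\ge60$ and that $r$ is large in terms of $b$.

Take $\tau=6b$ in Eq. (19), and write $\Psi(s)=(1-s)^6\psi(s)=\sum_N\Psi_Ns^N$. The third derivative of $\Psi$ is bounded on the unit disc. Parseval's identity and Cauchy–Schwarz give $Z=\sum_N(1+N^2)|\Psi_N|<\infty$. Letting $s\uparrow1$ gives $\sum_N\Psi_N=\sum_NN\Psi_N=0$.

Form two laws for $N$ from the positive and negative parts of $(\Psi_N/Z)_N$, placing the remaining mass at zero. They have equal means and second moments at most one. Let a block consist of $N$ copies of the scalar sensor $1$, so that its risk is $1/(1+N)$. The mean risks differ by

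$$Z^{-1}\int_0^1\Psi(s)\,ds>0,$$

a number depending only on $b$.

The difference of the thinned laws has generating function $\Psi(1-\rho+\rho s)/Z$. Since $\tau/(2\rho)\ge2\log r$, Eq. (23) bounds this function and its derivative by $O_b(r^{-2})$ on the disc. Parseval's identity and Cauchy–Schwarz give the same bound for the sum of its absolute coefficients. Lemma 7 now bounds the error below by a positive constant depending only on $b$. $\square$

### E.2. What remains outside the theorem

The matching lower bound uses sensors with up to $r^{O(\log\log r)}$ outputs. For scalar sensors, Proposition 10 determines the horizon at fixed $\kappa$. It does not determine the optimal error exponent or the dependence on growing $\kappa$.

The theorem concerns uniformly sampled sensors, a known noise floor, and linear-Gaussian Bayes risk. It does not concern the accuracy of a trained nonlinear student. If covariances are estimated from trials, an error of at most $\varepsilon$ in each observed risk adds at most $2^{48k}\varepsilon$ to the forecast error.

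The constants are not optimized, and they give no useful numerical certificate for a 64-channel cap.
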